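# Partial Convexity Suffices for the Dueling Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue and Joachims (2009) model comparisons between retrieval functions by a concave value function and a link function. They observe that this makes preferences *partially convex*: the points that beat or tie a given point form a convex set, on which the winning margin is concave. We show that this observation can replace the model. With no value function, link or transitivity, an efficient algorithm has regret $\tilde O(d^{3/2}\sqrt T)$ over $T$ duels in $d$ dimensions. Up to logarithms, this equals the best published bound for convex bandits with cardinal feedback.

## 1. Introduction

A search engine can learn which of two retrieval functions its users prefer much more reliably than it can learn what either is worth. The Dueling Bandits Problem (Yue & Joachims, 2009) was designed for this situation, and both its feedback and its regret are defined by comparisons alone. Its analysis, however, assumes a hidden cardinal utility. Is that utility needed?

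The assumption is restrictive. It rules out preference cycles, and it makes users equally discerning throughout the parameter space. Yet the first step of the original analysis, Observation 1, extracts a property that can be stated without any utility: the margin by which $x$ beats $y$ is concave in $x$ *wherever it is non-negative*. The later steps return to the value function and the link. We ask what regret is possible from this partial convexity alone.

There are three obstacles. The margin need not be concave where $x$ loses, so averaged outcomes need not estimate the gradient of a concave function. The best point need not beat $y$ by the largest margin. Finally, the regret of a point need not even be quasi-convex, so exploring between good points can be expensive.

In this paper, we show that these obstacles cost only logarithmic factors relative to the best cardinal methods. Our algorithm adapts a Gaussian using the challengers that clearly beat a random incumbent, or those that fail to. Its regret is $\tilde O(d^{3/2}\sqrt T)$, with only logarithmic dependence on the radius and the Lipschitz constant. The exponent of $T$ is optimal, and the exponent of $d$ is within $1/6$ of optimal. We also show that a slightly weaker form of partial convexity forces linear regret for exponentially many rounds.

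## 2. Related Work

Most work on convex dueling bandits assumes a value function. Yue and Joachims (2009) state a regret bound of order $T^{3/4}$. Kumagai (2017) obtains $\tilde O(\sqrt T)$ under smoothness and strong concavity. Lu et al. (2026) allow adversarial losses and obtain $O(T^{3/4})$, which improves to $\tilde O(\sqrt T)$ for smooth, strongly convex losses. Saha et al. (2022) bound query complexity under general links, and a linear link permits a reduction to cardinal bandits (Ailon et al., 2014).

For finitely many arms, a Condorcet winner can replace transitivity (Zoghi et al., 2014). Convex preferences without transitivity go back to Sonnenschein (1971) and Shafer (1974). If the margin were concave *everywhere*, two adversarial convex bandit algorithms could play against each other, as Dudík et al. (2015) do with finitely many arms. That condition already fails for the logistic link.

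With cardinal feedback, the best published regret is $\tilde O(d^{3/2}\sqrt T)$ (Lattimore & György, 2023; Fokkema et al., 2024; and for general convex bodies Bakhtiari et al., 2026; He & Zhang, 2026). Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$ for a fixed loss.

We borrow several ideas. Keeping the optimum within about $d$ standard deviations of a slowly shrinking Gaussian is due to Lattimore and György (2023). Updating a Gaussian from selected samples is the idea behind the cross-entropy method and CMA-ES (Rubinstein, 1999; Hansen & Ostermeier, 2001), and Jastrebski and Arnold (2006) also use rejected samples. De et al. (2023) detect convex truncation of a Gaussian from its low moments, which is close in spirit to Lemma 4. Lemma 2 is a continuous form of the score count for tournaments (Landau, 1953).

## 3. The Partially Convex Dueling Bandits Problem

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with $\mathbb B\subseteq\mathcal W\subseteq R\mathbb B$, where $\mathbb B$ is the unit ball. At time $t$ the algorithm selects $w_t,w_t'\in\mathcal W$ and sees which one wins. Outcomes are independent, with

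$$P(x\succ y)=\tfrac12+\epsilon(x,y).$$

Let $w^*$ be a point with $r(y)\equiv\epsilon(w^*,y)\ge0$ for all $y$. We keep the original regret,

$$\Delta_T=\sum_{t=1}^T r(w_t)+r(w_t').$$

### 3.1. Modeling Assumptions

We assume only the following.

- **(A1)** $\epsilon(x,y)=-\epsilon(y,x)$.
- **(A2)** *Partial convexity.* For every $y$, the set $B_y=\{x:\epsilon(x,y)\ge0\}$ is convex, and $\epsilon(\cdot,y)$ is concave on $B_y$.
- **(A3)** Each $\epsilon(\cdot,y)$ is $L$-Lipschitz, for a known $L\ge1$.

Assumption (A2) is exactly what the proof of Observation 1 of Yue and Joachims (2009) establishes.

The point $w^*$ exists by the argument of Sonnenschein (1971). If $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ lay in no $B_{y_i}$, then $\epsilon(y_i,x)>0$ for all $i$, and (A2) would give $\epsilon(x,x)>0$. So $\operatorname{conv}\{y_i\}\subseteq\bigcup_iB_{y_i}$ for every finite family. By the KKM lemma (Fan, 1961), compact sets $B_y$ with this property have a common point.

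## 4. Algorithm & Analysis

Algorithm 1 describes Dueling Bandit Covariance Adaptation (DBCA). For a large absolute constant $\ell_0$, its parameters are

$$\ell=\lceil\ell_0+\log(dRLT)\rceil,\quad \delta=\sqrt{d/T},\quad n=d\ell^2,\quad D=d\ell^{10},\quad \kappa=\frac1{8D\ell}.$$

We assume $\delta\le1/64$, since our bound is otherwise trivial.

A *$\tau$-test* of $x$ against $y$ compares them $N=\lceil\ell^2/\tau^2\rceil$ times. The point $x$ *passes* if it wins at least $\lfloor(\frac12+\tau)N\rfloor$ times.

DBCA proceeds in *probes*. Each probe has a *type* $(q,\tau,\pm)$, where

$$q\in\{2^{-i}:i\ge0\},\qquad \tau\in\{\tfrac1{64}(1+1/\ell)^{-i}:i\ge0\},\qquad q\tau\ge\delta .$$

A probe of type $+$ looks for winners of frequency about $q$, and one of type $-$ looks for losers of that frequency. There are $O(\ell^3)$ types. Let $Q$ be the sum of $q\tau^2$ over all types, and note that $Q\ge64^{-2}$.

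**Algorithm 1** Dueling Bandit Covariance Adaptation

Start with $\mu=0$ and $A=RI$. Repeat the following probe until time $T$.

1. Draw a type $(q,\tau,\pm)$ with probability $q\tau^2/Q$. Draw an incumbent $y\sim\mathcal N(\mu,AA^\top)$.
2. Draw two batches of $n/q$ challengers $\mu+Az$, with independent $z\sim\mathcal N(0,I)$. Give each point of the *lenient* batch a $\tau$-test against $y$, and each point of the *strict* batch an $8\tau$-test.
3. Type $+$ *fires* if at least $n$ strict points pass and at most $32n$ lenient points pass. Let $z_1,\dots,z_n$ belong to the first $n$ passing strict points, let $\bar z$ be their mean, and set
$$\hat\beta=\bar z,\qquad \hat M=I-\tfrac1{n-1}\textstyle\sum_i(z_i-\bar z)(z_i-\bar z)^\top .$$
4. Type $-$ *fires* if between $n$ and $8n$ lenient points fail and at least $2/3$ of the strict points pass. Let $z_1,\dots,z_n$ belong to the first $n$ failing lenient points, and set
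$$\hat\beta=-\bar z,\qquad \hat M=\tfrac1n\textstyle\sum_iz_iz_i^\top-I .$$
5. If the probe fires and $\|\frac1n\sum_iz_iz_i^\top\|\le\ell^2$, *update* with step size $\eta=d\delta/(q\tau)$:
$$\mu\leftarrow\mu+\eta A\hat\beta,\qquad A\leftarrow A(I+2\eta\kappa\hat M)^{-1/2}.$$

Every update satisfies

$$\eta\le d,\qquad\|\hat\beta\|\le\ell,\qquad\|\hat M\|\le2\ell^2,\qquad\|2\eta\kappa\hat M\|\le\tfrac12,\tag{1}$$

so it is well defined. Theorem 2 will show that $\mathbf E[\Delta_T]=O(\ell^{27}d^{3/2}\sqrt T)$.

**Analysis Approach.** Both points of every duel have the current Gaussian law, so a probe's expected regret is proportional to the Gaussian average of $r$. We show that an incumbent with large regret helps in one of two ways. If its winning margins are small compared with $r(y)$, the mean moves toward $w^*$. Otherwise the Gaussian shrinks. Large steps are triggered only by incumbents that beat almost all or almost none of the challengers, and (A1) makes such incumbents rare. A potential function combines these facts. We first remove the constraint $\mathcal W$.

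**Observation 1.** *For $(x,y)\notin\mathcal W\times\mathcal W$, define*

$$\epsilon(x,y)=\tfrac12\operatorname{sgn}\big(\operatorname{dist}(y,\mathcal W)-\operatorname{dist}(x,\mathcal W)\big).$$

*Then (A1) and (A2) hold on $\mathbb R^d$, and every $B_y$ is closed. An algorithm for the extended problem can be run in $\mathcal W$ with at most twice its regret.*

*Proof.* For $y\in\mathcal W$, the set $B_y$ is unchanged. For $y\notin\mathcal W$, it equals $\mathcal W+\operatorname{dist}(y,\mathcal W)\mathbb B$. The margin is then $1/2$ on its interior and $0$ on its boundary, and such a function is concave.

When a requested duel involves a point outside $\mathcal W$, we play $(0,0)$ and simulate the outcome from the formula above. The true regret of this round is at most $1$, and its extended regret is at least $1/2$. □

From now on we work with the extended problem.

**Conventions.** The letters $c,C$ denote positive absolute constants that do not depend on $\ell_0$, and $X\lesssim Y$ means $X\le CY$. We write "negl" for a *negligible* quantity, one of size at most $e^{-c\ell^2}$. All parameters and their reciprocals are $e^{O(\ell)}$, so multiplying by them preserves negligibility. By Cauchy–Schwarz, the fixed-degree polynomials of Gaussian samples used below have negligible integrals over events of negligible probability.

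Within a probe, we identify a point $x$ with its *standard coordinates* $A^{-1}(x-\mu)$ and write $|x|$ for its norm in these coordinates. This preserves (A1) and (A2). The sampling law becomes the standard Gaussian measure $\gamma$, and $Z\sim\gamma$.

We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A law with a log-concave density relative to $\gamma$ has covariance $\preceq I$ (Brascamp & Lieb, 1976).
- **(F3)** For convex $K$, $\liminf_{\lambda\downarrow0}\big(\gamma(K+\lambda\mathbb B)-\gamma(K)\big)/\lambda\gtrsim\min\{\gamma(K),1-\gamma(K)\}$, by Gaussian isoperimetry (Borell, 1975).
- **(F4)** A real log-concave variable of variance $V$ has density at most $V^{-1/2}$, and it exceeds its mean with probability at least $1/e$ (Lovász & Vempala, 2007).

### 4.1. Tests & Incumbents

Let $\phi_\tau(t)$ be the probability that a challenger with margin $t$ passes a $\tau$-test. This is an increasing polynomial on $[-\frac12,\frac12]$.

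**Lemma 1.** *Let $\delta\le\tau\le1/8$ and $\phi=\phi_\tau$.*

*(a) $\phi(t)$ is negligible for $t\le\tau/2$. Both $1-\phi(t)$ and $\phi'(t)$ are negligible for $t\ge2\tau$.*

*(b) $\phi(\tau)\ge1/2$, and $\tau\phi'(t)\gtrsim1$ for $\tau\le t\le(1+1/\ell)\tau$.*

*(c) $(t+\tau)\phi'(t)\lesssim\ell^2\min\{\phi(t),1-\phi(t)\}+\mathrm{negl}$ for $t\ge0$.*

*(d) $\phi-\phi(0)$ is log-concave on $(0,\frac12]$.*

*Proof.* Put $p=\frac12+t$, $k=\lfloor(\frac12+\tau)N\rfloor$ and $V\sim\mathrm{Bin}(N,p)$. Then

$$\phi(t)=P(V\ge k),\qquad\phi'(t)=N\,P\big(\mathrm{Bin}(N-1,p)=k-1\big).$$

Part (a) follows from Hoeffding's inequality.

For (b), we have $P(V\ge\lfloor Np\rfloor)\ge1/2$. In the stated range, $p\le3/4$ and $k-1$ is within $O(\sqrt N)$ of $(N-1)p$. Stirling's formula then gives $\phi'(t)\gtrsim\sqrt N$.

For (c), we may assume $t\le2\tau$ by (a). With $U=(V-Np)/(p(1-p))$,

$$\phi'(t)=\mathbf E[U\mathbf 1_{V\ge k}]=-\mathbf E[U\mathbf 1_{V<k}].$$

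Outside an event of negligible probability, $|U|\lesssim\ell\sqrt N\lesssim\ell^2/\tau$.

For (d), $\phi'$ is proportional to $p^{k-1}(1-p)^{N-k}$, which is log-concave. By (F1), so is its integral over $[0,t]$. □

For an incumbent $y$, define

$$a(x)=\epsilon(x,y),\qquad H(t)=\gamma\{a\ge t\},\qquad m=H(0),\qquad s=\min\{m,1-m\}.$$

By (A2) and (F1), $H$ is log-concave on $[0,\infty)$. Also define

$$\bar t=\sup\{t>0:H(t)\ge\delta\},\qquad \xi=\min\{1,\delta/s\},$$

with $\sup\emptyset=0$. Thus $\bar t$ is the largest margin attained with probability at least $\delta$. By Lemma 1(a), the pass probability $p_\tau=\mathbf E\,\phi_\tau(a(Z))$ satisfies

$$H(2\tau)-\mathrm{negl}\le p_\tau\le H(\tau/2)+\mathrm{negl}.\tag{2}$$

Call $y$ *beatable* if $a(x)>0$ for some $x$. If $y$ is not beatable, then $r(y)=0$. The next lemma is our substitute for transitivity.

**Lemma 2.** *For $y\sim\gamma$ and $q>0$, we have $P(y\text{ beatable},\ s\le q)\le4q$. Consequently $\mathbf E[\xi\,\mathbf 1_{y\text{ beatable}}]\lesssim\delta\ell$.*

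*Proof.* If $y$ is beatable, concavity makes $a$ positive on the interior of $B_y$. So the points that tie with $y$ form a null set.

Let $U$ be a measurable set of beatable points. By (A1), each of the events $\epsilon(x,y)>0$ and $\epsilon(x,y)<0$ has mass $\gamma(U)^2/2$ in $U\times U$. If $m\le q$ throughout $U$, the first event has mass at most $q\gamma(U)$, so $\gamma(U)\le2q$. If $1-m\le q$ throughout $U$, the second event gives the same bound.

Finally, the expectation is at most $\delta+\int_\delta^1(4\delta/u)\,du\lesssim\delta\ell$. □

### 4.2. Estimating Moments

Call a type *admissible* for $y$ under the following conditions:

- for $(q,\tau,+)$: $H(4\tau)\ge q/2$ and $H(2\tau)\le64q$;
- for $(q,\tau,-)$: $H(4\tau)\ge0.6$ and $q/2\le1-p_\tau\le16q$.

Fix an admissible type. Let $\phi=\phi_{8\tau}$ for type $+$ and $\phi=\phi_\tau$ for type $-$, and put

$$F(x)=\big(\phi(a(x))-\phi(0)\big)_+ .$$

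This function vanishes outside $B_y$ and differs negligibly from $\phi(a)$. It is log-concave by Lemma 1(d) and (A2).

Let $h=\mathbf EF(Z)$ for type $+$ and $h=1-\mathbf EF(Z)$ for type $-$. In both cases $h\ge q/3$. Define

$$\beta=\frac{\mathbf E[F(Z)Z]}h,\qquad M=\frac{\mathbf E\big[F(Z)\big(I-Z(Z-o)^\top\big)\big]}h,\qquad g=\frac{\mathbf E\big[\phi'(a(Z))\mathbf 1_{a(Z)>0}\big]}h,$$

where the reference point is $o=\beta$ for type $+$ and $o=0$ for type $-$.

For type $+$, the law $\nu=F\gamma/h$ has mean $\beta$ and covariance $I-M$. Hence $0\preceq M\preceq I$ by (F2). For type $-$, the law $(1-F)\gamma/h$ has mean $-\beta$ and second moment $I+M$, because $\mathbf EZ=0$ and $\mathbf EZZ^\top=I$.

**Lemma 3.** *Fix $y$ and a type, and let $\pi$ be the probability that the probe fires.*

*(a) If the type is not admissible, then $\pi$ is negligible.*

*(b) If it is admissible, then $y$ is beatable, $\tau\le\bar t$ and $s\lesssim q$.*

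*(c) If it is admissible, then $\mathbf E[\hat\beta\mathbf 1_{\rm update}]=\pi\beta+\mathrm{negl}$ and $\mathbf E[\hat M\mathbf 1_{\rm update}]=\pi M+\mathrm{negl}$.*

*Proof.* Part (a) follows from (2) and Chernoff's bound, since $n\ge\ell^2$.

For (b), both types have $H(4\tau)\ge q/2\ge\delta$, which gives the first two claims. For type $+$, log-concavity gives $m\le H(2\tau)^2/H(4\tau)\lesssim q$. For type $-$, (2) gives $1-m\le1-p_\tau+\mathrm{negl}\le17q$.

For (c), firing and selection depend only on the pass/fail labels. Given the labels, $z_1,\dots,z_n$ are independent. Their density relative to $\gamma$ is proportional to $\phi(a)$ for type $+$ and to $1-\phi(a)$ for type $-$. So, given firing, $\hat\beta$ and $\hat M$ have means $\beta+\mathrm{negl}$ and $M+\mathrm{negl}$.

It remains to consider the norm check in step 5. An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001). A batch has at most $(e/q)^n\le e^{n\ell}$ subsets of size $n$. The check therefore fails with probability at most $e^{n\ell-n(\ell-2)^2/2}$, which is negligible. □

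### 4.3. Update Quality

We first show that, to first order, updates shrink the Gaussian on average.

**Lemma 4.** *Every admissible type has $\operatorname{tr}M\ge0$. Moreover, $\operatorname{tr}M\gtrsim1$ for type $-$, and also for type $+$ when $m\le0.9$ and $H(16\tau)\ge0.99m$.*

*Proof.* We know that $M\succeq0$ for type $+$, so it suffices to prove the second sentence. Let $K_t=\{a\ge t\}$, so that $F=\int_0^{1/2}\phi'(t)\mathbf 1_{K_t}\,dt$. Let $t_0=16\tau$ for type $+$ and $t_0=2\tau$ for type $-$.

Suppose a convex set $K$ contains $o+\mathbb B/5$. Then its dilation $o+(1+\lambda)(K-o)$ contains $K+\lambda\mathbb B/5$. Differentiating the measure of the dilation at $\lambda=0$ and applying (F3) gives

$$\mathbf E\big[\mathbf 1_K(Z)(d-\langle Z,Z-o\rangle)\big]\gtrsim\min\{\gamma(K),1-\gamma(K)\}.$$

So if $K_{t_0}\supseteq o+\mathbb B/5$, then by Lemma 1(a),

$$h\operatorname{tr}M\ge c\int_0^{t_0}\phi'(t)\min\{H(t),1-H(t)\}\,dt-\mathrm{negl}.\tag{3}$$

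If this inclusion fails, then $K_{t_0}$ lies in a half-space $\{\langle x-o,\omega\rangle\le1/5\}$ with $|\omega|=1$.

For type $-$, such a half-space has measure below $0.58$, whereas $H(t_0)\ge0.6$. Thus (3) holds. Its integral is $\int_0^{t_0}\phi'(1-H)\ge h-\mathrm{negl}$.

For type $+$, if the covariance of $\nu$ has an eigenvalue at most $1/2$, then $\operatorname{tr}M\ge1/2$. Otherwise, (F4) shows that $\nu$ puts mass at least $1/e-\sqrt2/5>0.08$ outside each such half-space. But $\nu(K_{t_0})\ge(H(16\tau)-\mathrm{negl})/m\ge0.98$. Thus (3) holds again. Here $\min\{H,1-H\}\ge m/10\ge h/10$ on $[0,t_0]$, and $\int_0^{t_0}\phi'=1-\mathrm{negl}$. □

The next lemma replaces the gradient inequality of convex optimization. It shows that the movement of the mean compensates for shrinking the Gaussian in the direction of $w^*$.

**Lemma 5.** *Let $w\in\mathcal W$ lie within distance $\delta/L$ of $w^*$ in the original coordinates, and suppose $|w|\le D$. Then every admissible type satisfies*

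$$\langle\beta,w\rangle-\kappa\,w^\top Mw+2\operatorname{tr}M\ \ge\ \tfrac12\,r(y)\,g\,\mathbf 1_{w=w^*}-C\ell^2 .$$

*Proof.* First, $o\in B_y$. For type $+$, it is the mean of a law supported on $B_y$. For type $-$, a closed convex set of Gaussian measure above $1/2$ contains the origin. Also $|o|\le\ell$, since for type $+$ and any unit vector $\omega$ we have $\mathbf E[F\langle Z,\omega\rangle]\le h\ell/2+\mathrm{negl}$.

For $p\in\{w,o\}$, $x\in B_y$ and $\lambda\in[0,1]$, we claim that

$$a((1-\lambda)x+\lambda p)\ge(1-\lambda)a(x)+\lambda\rho_p.\tag{4}$$

Here $\rho_o=0$, while $\rho_w=r(y)$ if $w=w^*$ and $\rho_w=-\delta$ otherwise. For $o$ and $w^*$, this follows from (A2). For other $w$, it follows from the case of $w^*$ and (A3) when $y\in\mathcal W$, and from $w\in B_y$ when $y\notin\mathcal W$.

Let $\theta\ge0$ be a Lipschitz function. We differentiate $\mathbf E[F((1-\lambda)Z+\lambda p)\,\theta(Z)]$ at $\lambda=0^+$. A change of variables moves the derivative onto $\theta$ and the Gaussian density, giving the left side of

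$$\mathbf E\Big[F\cdot\big(\theta\,(d-\langle Z,Z-p\rangle)+\langle\nabla\theta,Z-p\rangle\big)\Big]\ \ge\ \mathbf E\big[\theta\,\phi'(a)(\rho_p-a)\mathbf 1_{a>0}\big].\tag{5}$$

The inequality is Fatou's lemma. Where $a\le0$, we have $F=0$, so the difference quotient of $F$ is non-negative. Where $a>0$, (4) shows that the quotient is at least $-\max\phi'$ and has lower limit at least $\phi'(a)(\rho_p-a)$.

Put $b=w-o$ and $\psi=\kappa\langle b,Z-o\rangle$. Since $|b|\le2D$ and $|o|\le\ell$, we have $|\psi|\le1/2$ except with negligible probability. Apply (5) with $(p,\theta)=(w,(1+\psi)_+)$ and with $(p,\theta)=(o,(1-\psi)_+)$, and add the results. Where $|\psi|\le1/2$, the factors multiplying $F$ sum to

$$2(d-\langle Z,Z-o\rangle)+\langle Z,b\rangle-\kappa\big(|b|^2-\langle Z,b\rangle\langle Z-o,b\rangle\big).$$

Dividing by $h$, we obtain

$$2\operatorname{tr}M+\langle\beta,b\rangle-\kappa\,b^\top Mb\ \ge\ \frac1h\,\mathbf E\big[\phi'(a)\big((1+\psi)\rho_w-2a\big)\mathbf 1_{a>0}\big]-\mathrm{negl}.$$

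By Lemma 1(c) and $\delta\le\tau$, we have $\mathbf E[\phi'(a)(a+\delta)\mathbf 1_{a>0}]\lesssim\ell^2h$. So the right side is at least $\frac12r(y)g\mathbf 1_{w=w^*}-C\ell^2$.

It remains to replace $b$ by $w$. They are equal for type $-$. For type $+$, we have $\langle\beta,w\rangle=\langle\beta,b\rangle+|\beta|^2$, and $0\preceq M\preceq I$ gives $\kappa|w^\top Mw-b^\top Mb|\le3\kappa D\ell\le1$. □

We now sum the two kinds of progress over the types $j$ that are admissible for $y$. With $\pi_j$ the firing probability, let

$$\mathcal T=\sum_j\pi_j\tau_j\operatorname{tr}M_j,\qquad\mathcal G=\sum_j\pi_j\tau_jg_j .$$

All terms in both sums are non-negative.

**Lemma 6.** *If $y$ is beatable and $|w^*|\le D$, then*

$$\bar t\lesssim\ell^2(\mathcal T+\xi)\qquad\text{and}\qquad r(y)\lesssim\bar t+r(y)\,\mathcal G+\xi/\kappa .$$

*Proof.* Both claims are trivial when $\xi=1$, so assume $\xi=\delta/s<1$. Let $q_+$ be the power of two in $(m/16,m/8]$. By (2) and Chernoff's bound,

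$$\text{a type }(q_+,\tau,+)\text{ with }p_{8\tau}\ge m/4\text{ fires with probability at least }1/2.\tag{6}$$

Indeed, it expects at least $2n$ strict passes and at most $17n$ lenient passes. By Lemma 3(a), any type that fires with probability at least $1/2$ is admissible.

*First claim.* We may assume $\bar t\ge C\ell^2\delta/s$ for a large $C$. Choose $\tau$ from the grid with $\bar t/(2\ell^2)\le\tau\le\bar t/\ell^2$, so that $s\tau\ge C\delta/2$. Log-concavity and $H(\bar t)\ge\delta$ give

$$H(16\tau)\ge m\,\delta^{16/\ell^2}\ge0.99m.$$

If $m\le0.9$, then $q_+\tau\ge\delta$, and (6) applies to $(q_+,\tau,+)$.

If $m>0.9$, take the power of two $q$ with $2q\le1-p_\tau<4q$. By (2), $q\ge s/8$, so $q\tau\ge\delta$. Also $p_{8\tau}\ge0.89$. Hence $(q,\tau,-)$ fires with probability at least $1/2$.

In either case, Lemma 4 gives $\mathcal T\gtrsim\tau\gtrsim\bar t/\ell^2$.

*Second claim.* Write $r=r(y)$. We may assume $r>4\bar t$ and $r\ge C\delta/(\kappa s)$ for a large $C$. It then suffices to show that $\mathcal G\gtrsim1$. Since $r\le1/2$, these assumptions give $\bar t<1/8$ and $m\ge2\delta$.

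By (A2), the set $\{a\ge\kappa r\}$ contains $(1-\kappa)B_y+\kappa w^*$. Changing variables,

$$H(\kappa r)\ge(1-\kappa)^d\,\mathbf E\Big[\mathbf 1_{B_y}(Z)\,e^{-\kappa|\langle Z,w^*\rangle|-\kappa^2D^2/2}\Big]\ge\tfrac34m,$$

because $\kappa|\langle Z,w^*\rangle|\le1/8$ except with negligible probability.

Let $t_1=\sup\{t:H(t)\ge m/2\}$. Then $t_1\le\bar t$, $H(t_1)\ge m/2$ and $\gamma\{a>t_1\}\le m/2$. It follows that

$$\gamma\{\kappa r\le a\le t_1\}\ge m/4 .$$

For each $t\in[\kappa r,t_1]$, some grid value $\tau$ satisfies $8\tau\le t\le8\tau(1+1/\ell)$. It has $q_+\tau\ge m\kappa r/256\ge\delta$. By Lemma 1(b), $p_{8\tau}\ge H(t_1)/2\ge m/4$ and $\tau\phi_{8\tau}'(t)\gtrsim1$. So (6) applies to each of these types, and each has $h\le m$. Summing over them,

$$\mathcal G\gtrsim\gamma\{\kappa r\le a\le t_1\}/m\ge1/4.\qquad\square$$

### 4.4. Regret Bound for DBCA

Let $\zeta=\delta/(2RL)$. In the original coordinates, define

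$$\mathcal P=\{w^*\}\cup\{(1-\zeta)w^*\pm\zeta e_i:1\le i\le d\}.$$

These points lie in $\mathcal W$, within distance $\delta/L$ of $w^*$. For $w\in\mathcal P$ we use the potential

$$\Psi_w=|w|^2-\frac{\ell^7}{\kappa}\Lambda,\qquad\text{where }\ |w|=\|A^{-1}(w-\mu)\|,\quad\Lambda=\log\frac{R^{2d}}{\det AA^\top}.$$

**Theorem 1.** *Suppose that a probe starts with $|w|\le D$ for all $w\in\mathcal P$. Let $X_w$ be the change in $\Psi_w$ during the probe, and let $\bar r=\mathbf E\,r(y)$. Then*

$$|X_w|\lesssim dD\ell,\qquad\mathbf EX_w^2\lesssim\ell^5d^2\delta^2D^2,\qquad\mathbf EX_w\le C\ell^7d^2\delta^2,$$

*and*

$$\mathbf EX_{w^*}\le C\ell^{12}d^2\delta^2-c\,\frac{d\delta}Q\,\bar r.\tag{7}$$

*Proof.* An update changes the standard coordinates of $w$ to $(I+2\eta\kappa\hat M)^{1/2}(w-\eta\hat\beta)$. It adds $\log\det(I+2\eta\kappa\hat M)$ to $\Lambda$. For symmetric $Y$ with $\|Y\|\le1/2$, we have $|\log\det(I+Y)-\operatorname{tr}Y|\le d\|Y\|^2$. Expanding and using (1), an update has

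$$X_w=-2\eta\big(\langle\hat\beta,w\rangle-\kappa\,w^\top\hat Mw+\ell^7\operatorname{tr}\hat M\big)+O(\eta^2\ell^2).\tag{8}$$

In particular $|X_w|\lesssim\eta D\ell$. Without an update, $X_w=0$.

By Lemmas 2 and 3, a probe of type $(q,\tau,\pm)$ fires with probability $O(q)$ when $y\sim\gamma$. Therefore

$$\mathbf E[\eta^2\mathbf 1_{\rm update}]\lesssim\sum_{\rm types}\frac{q\tau^2}Q\cdot\frac{d^2\delta^2}{q^2\tau^2}\cdot q\lesssim\ell^3d^2\delta^2 .$$

This proves the first two bounds. It also shows that the remainder in (8) has mean $O(\ell^5d^2\delta^2)$.

Now condition on $y$ and average the main term of (8). If $y$ is not beatable, no type is admissible and the average is negligible. So let $y$ be beatable. The probability of a type times its step size is $d\delta\tau/Q$. By Lemmas 3 and 5, the average is at most

$$\frac{d\delta}Q\Big(-r(y)\,\mathcal G\,\mathbf 1_{w=w^*}-2(\ell^7-2)\mathcal T+C\ell^2\sum_{j\text{ admissible}}\tau_j\Big)+\mathrm{negl}.$$

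Admissible types have $\tau\le\bar t$. The values of $\tau$ are geometric with ratio $1+1/\ell$, and there are $O(\ell)$ values of $q$. Hence $\sum_j\tau_j\lesssim\ell^2\bar t$.

By Lemma 6, $C\ell^4\bar t+\bar t\lesssim\ell^6(\mathcal T+\xi)$. For large $\ell_0$, the term $-2(\ell^7-2)\mathcal T$ absorbs this multiple of $\mathcal T$. The expression in parentheses is therefore at most

$$-\bar t-r(y)\,\mathcal G\,\mathbf 1_{w=w^*}+C\ell^6\xi .$$

For every $w$, this is at most $C\ell^6\xi$. For $w=w^*$, Lemma 6 also bounds it by $-c\,r(y)+C\xi/\kappa$. Averaging over $y$ with Lemma 2 gives the last two claims, since $1/\kappa=8d\ell^{11}$. □

We can now prove the main result.

**Theorem 2.** *Under (A1)–(A3), DBCA has expected regret*

$$\mathbf E[\Delta_T]\le C\,\ell^{27}\,d^{3/2}\sqrt T .$$

*Proof.* Each probe uses at least $d$ duels, so $S=\lceil T/d\rceil\le2/\delta^2$ probes cover the horizon. Since $r\ge0$, we may run all $S$ probes to completion in the analysis. Say that the algorithm *escapes* when $|w|>D$ for some $w\in\mathcal P$. Let $S'$ be the number of probes completed at the first escape, or $S$ if there is none. Initially $|w|\le1$ and $\Lambda=0$.

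We first bound $\Lambda$. Before an escape, subtracting opposite points of $\mathcal P$ gives $\|A^{-1}e_i\|\le D/\zeta$. Hadamard's inequality then gives $\Lambda\le2d\log(RD/\zeta)\lesssim d\ell$. By (1), one more probe adds at most $d$. Hence, up to and including the end of probe $S'$,

$$\frac{\ell^7}\kappa\Lambda\le Cd^2\ell^{19}\le D^2/4.\tag{9}$$

Next we show that escape is unlikely. By (9), an escape requires $\Psi_w\ge3D^2/4$ for some $w$. By Theorem 1, the conditional means of $X_w$ sum to at most $C\ell^7d^2$. So the martingale part of $\Psi_w$, stopped at $S'$, must reach $D^2/2$.

Freedman's (1975) inequality states that a martingale starting at $0$, with increments at most $b$ and total conditional variance at most $V$, reaches $x$ with probability at most $\exp(-x^2/(2V+2bx))$. Here $b\lesssim dD\ell$ and $V\lesssim\ell^5d^2D^2$, so the probability is at most $e^{-c\ell^9}$. After a union bound over $\mathcal P$, the expected regret incurred between an escape and time $T$ is negligible.

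Finally, let $\bar r_i$ be the value of $\bar r$ at the start of probe $i$. By (9), $\Psi_{w^*}\ge-D^2/4$ after probe $S'$. Summing (7) up to this bounded stopping time gives

$$\frac{d\delta}Q\,\mathbf E\sum_{i\le S'}\bar r_i\lesssim D^2 .$$

Given its type, a probe has a fixed length $O(n\ell^2/(q\tau^2))$. Its expected length is therefore $O(d\ell^7/Q)$. Given the type, each duel of probe $i$ has expected regret $2\bar r_i$. The expected regret of the first $S'$ probes is thus at most

$$C\,\frac{d\ell^7}Q\cdot\frac{QD^2}{d\delta}=C\,\ell^{27}d^{3/2}\sqrt T .$$

Observation 1 costs a further factor of two. □

**Corollary 1.** *Let $\mathcal W$ be any compact convex subset of $R\mathbb B$, and let $P(x\succ y)=\sigma(v(x)-v(y))$. Suppose that $v$ is concave and $L_v$-Lipschitz, and that $\sigma$ is an $L_\sigma$-Lipschitz distribution function, concave on $[0,\infty)$, with $\sigma(-t)=1-\sigma(t)$. Then expected regret $d^{3/2}\sqrt T\cdot\mathrm{polylog}(d,T,2+RL_vL_\sigma)$ is achievable without knowing $v$ or $\sigma$.*

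*Proof.* Here $B_y=\{v\ge v(y)\}$. On this set the margin is a non-decreasing concave function of $v$, so (A2) holds. By John's theorem, there are coordinates on the affine hull of $\mathcal W$ in which $\mathbb B\subseteq\mathcal W\subseteq d\mathbb B$. In these coordinates the Lipschitz constant is at most $RL_vL_\sigma$, and Theorem 2 applies. □

This covers the model of Yue and Joachims (2009), without their assumptions of differentiability, strict concavity and a Lipschitz derivative of the link.

### 4.5. Practical Considerations

Each sampled point needs $O(d^2)$ arithmetic operations and one distance computation to $\mathcal W$. Each update needs $O(nd^2)$ operations, since any factor of the new covariance can serve as $A$. The amortized arithmetic cost is therefore $O(d^2)$ per duel. A crude upper bound on $L$ suffices, and the doubling trick removes the need to know $T$.

We have not optimized the logarithmic factors, and as stated they make the bound vacuous at realistic horizons. We report no experiments.

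## 5. Examples & Lower Bounds

### 5.1. Preferences Without a Value Function

Let $v$ be concave and Lipschitz, and let $J$ be a skew-symmetric matrix. Suppose that $f(x,y)=v(x)-v(y)+x^\top Jy$ satisfies $|f|\le1/2$. For any Lipschitz $k:\mathcal W\to(0,1]$, set

$$\epsilon(x,y)=k(y)\,f(x,y)_+-k(x)\,f(y,x)_+ .$$

Then $B_y=\{f(\cdot,y)\ge0\}$, and (A1)–(A3) hold. The matrix $J$ creates cycles, and $k$ describes how readily users notice the faults of the losing point.

For instance, on the unit disc take $v(x)=-\|x\|^2/8$ and $x^\top Jy=\det(x,y)/4$. Then $w^*=0$, and the vertices of every equilateral triangle centered at $0$ beat one another cyclically. Each $y\ne0$ loses to a quarter-turn of itself by twice the margin by which it loses to $w^*$. The regret $r(y)=k(y)\|y\|^2/8$ can have arbitrarily many local minima.

### 5.2. Lower Bounds

The rate of Theorem 2 cannot be improved by much.

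**Proposition 1.** *For $\mathcal W=\mathbb B$, $L=1$, $d\ge C$ and $T\ge Cd^{10/3}$, every algorithm has $\mathbf E[\Delta_T]\ge c\,d^{4/3}\sqrt T$ on some instance satisfying (A1)–(A3).*

*Proof.* Rajaraman and Han (2026, Theorem 1.2) prove this lower bound, in this range, for the regret of minimizing a convex $1$-Lipschitz $f$ on $\mathbb B$ from evaluations with $\mathcal N(0,1)$ noise. Comparing two such evaluations simulates a duel with

$$\epsilon(x,y)=\Phi\big((f(y)-f(x))/\sqrt2\big)-\tfrac12,$$

where $\Phi$ is the normal distribution function. This satisfies (A1)–(A3). Since $f$ varies by at most $2$, we have $r(y)\gtrsim f(y)-\min f$. So a dueling algorithm yields a cardinal algorithm with regret $O(\Delta_T)$ over $2T$ rounds. □

Footnote 3 of Yue and Joachims (2009) defines partial convexity more loosely than (A2). It asks for convexity of $\epsilon(y,\cdot)$ only on *some* convex region that has non-empty interior and contains $w^*$. The difference matters, even when every $B_y$ is convex.

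**Proposition 2.** *Let $\mathcal W=\mathbb B$ and $T\le e^{d/8}/4$. Every algorithm has $\mathbf E[\Delta_T]\ge T/2$ on some instance with the following properties. Assumptions (A1) and (A3) hold with $L=1$, and every $B_y$ is convex. Each $\epsilon(\cdot,y)$ is affine on a convex body that contains $w^*$ and all points that strictly beat $y$.*

*Proof.* For a unit vector $\omega$, let $f(x)=(\langle\omega,x\rangle-\frac12)_+$ and $\epsilon(x,y)=f(x)-f(y)$. The stated properties hold with $w^*=\omega$ and the cap $\{x\in\mathbb B:\langle\omega,x\rangle\ge\frac12\}$.

Until the algorithm selects a point in the cap, it sees fair coin flips and pays regret $1$ per round. For uniformly random $\omega$, a fixed point lies in the cap with probability at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). So a run on fair coin flips avoids the cap with probability at least $1-2Te^{-d/8}\ge1/2$. Averaging over $\omega$ proves the claim. □

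## 6. Conclusion

We have shown that the continuous Dueling Bandits Problem can be solved from assumptions on the comparison probabilities alone. Partial convexity, together with a Lipschitz bound that enters only logarithmically, gives regret $\tilde O(d^{3/2}\sqrt T)$. The work usually done by transitivity is done by a counting argument: few incumbents can beat almost all challengers, or lose to almost all of them.

Our upper and lower bounds differ by $d^{1/6}$ and logarithms. By the reduction in Proposition 1, a smaller exponent of $d$ would also improve the published bounds for stochastic convex bandits. Another open question concerns the stronger regret $\sum_t\max_x\epsilon(x,w_t)+\max_x\epsilon(x,w_t')$. It equals $\Delta_T$ in the value-function model, but it can be much larger when preferences cycle.
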